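# THE PRICE OF UNIFORM RESIDUALS IN THE ESTIMATION OF A SMOOTH DISTRIBUTION ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous distribution function turns its own sample into an i.i.d. uniform sample, and several smoothing methods ask an estimator $\hat F$ to do the same. We study the cost of this principle for arbitrary, possibly randomized, estimators of a density on $[0,1]$ which is bounded away from zero and has Hölder smoothness $s$. We require that, for every density in the class, the law of $(\hat F(X_1),\dots,\hat F(X_n))$ be within total variation distance $\varepsilon\in(0,1)$ of that of an i.i.d. uniform sample. The minimax $L^1$ rate for the density is then $n^{-(2s-1)/(4s)}$ if $s\ge1$, and $n^{-(4s-1)/(8s+4)}$ if $1/2<s\le1$. An explicit estimator attains these rates. For $s\le1/2$ we obtain only a lower bound, but for every $s>0$ the usual rate $n^{-s/(2s+1)}$ is missed by a power of $n$. If the distance tends to zero uniformly near a density, the asymptotic variance of $\hat F$ at that density is exactly twice that of the empirical distribution function.

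2020 Mathematics Subject Classification: 62G05, 62G07, 62C20.

Keywords and phrases: probability integral transform, minimax rate, distribution function, spacings, total variation.

## 1. Introduction

Smooth estimation of a distribution function goes back to Nadaraya [14], and the amount of smoothing has been its main difficulty ever since. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and distribution function $F$. Let $\hat f$ be an estimator of $f$, with distribution function $\hat F$. We call

$$R_i=\hat F(X_i),\qquad i=1,\dots,n,$$

its *residuals*. Youndjé [17] proposed to choose the bandwidth of the kernel estimator so that the residuals resemble an i.i.d. uniform sample. He implemented this with simulated uniform samples, and expected a good estimate of $F$ to come with a reasonable estimate of $f$. Related principles underlie the selectors of Oryshchenko [15] and the estimator of Farmer and Jacobs [8]. This raises a basic question: how accurate can an estimator be if its residuals really do behave like an i.i.d. uniform sample?

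Kernel estimators do not settle the question. With a symmetric kernel the residuals add up to $n/2$, so their law is singular [15]. Hjort and Walker [11] showed that a second order kernel estimator must be undersmoothed to stay in the Kolmogorov band. Other estimators avoid that loss: the optimal rate for $f$ is compatible with efficient estimation of $F$ (Bickel and Ritov [2], Giné and Nickl [10]). Exactly uniform residuals can be obtained by randomization in some parametric models (Durbin [7]). They also arise from a posterior draw when the parameter is itself drawn from the prior (Johnson [13], Covington and Miller [5]).

The closest lower bounds known to us concern other constraints, namely efficient plug-in for all bounded linear functionals [2] and small bias (Derumigny and Schmidt-Hieber [6]). We know of no minimax result for density estimation under a constraint on the joint law of the residuals.

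Such a result is stated in Section 2. Section 3 contains the lower bounds, and Section 4 describes a method which attains them when $s>1/2$. The cost for the estimation of $F$ is given in Section 5. The proofs are collected in the Appendix.

## 2. The Uniformity Requirement and the Fundamental Result

For $s>0$, let $C^s$ be the space of functions on $[0,1]$ with $\lceil s\rceil-1$ derivatives, the last of which is Hölder with exponent $s-\lceil s\rceil+1$. The norm is the sum of this Hölder constant and of the supremum norms of the function and these derivatives. In particular, $C^1$ denotes the Lipschitz functions. Let $\mathcal D_s$ be the set of strictly positive probability densities in $C^s$, and set

$$\mathcal F(s,L)=\{f\in\mathcal D_s: f\ge 1/L,\ \|f\|_{C^s}\le L\},$$

$$\mathcal B_s(f_0,\rho)=\{f\in\mathcal D_s:\|f-f_0\|_{C^s}\le\rho\}.$$

Let $\tau_n(f)$ be the total variation distance between the law of $R=(R_1,\dots,R_n)$ under $f$ and the uniform law on $[0,1]^n$. An estimator is called *$\varepsilon$-uniform on a class $\mathcal F$* if it satisfies the following conditions:

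(A.1) $\hat f$ is a probability density on $[0,1]$, depending measurably on the sample and on an independent random variable with a fixed law;

(A.2) $\tau_n(f)\le\varepsilon$ for every $f\in\mathcal F$.

Condition (A.2) says that every test, applied to the residuals, rejects with the same probability as for a uniform sample, up to $\varepsilon$. For $s\ge1/2$, set

$$\kappa=\min\Big\{\frac1{2s},\frac3{4s+2}\Big\},\qquad r_n=n^{-(1-\kappa)/2}=\begin{cases}n^{-(2s-1)/(4s)},& s\ge1,\\ n^{-(4s-1)/(8s+4)},&1/2\le s\le1.\end{cases}$$

**Theorem 1.** *Let $s>1/2$, $L>1$ and $0<\varepsilon<1$. There are positive constants $c$ and $C$ such that, for all large $n$,*

$$c\,r_n\le\inf_{\hat f}\ \sup_{f\in\mathcal F(s,L)}E_f\|\hat f-f\|_1\le C\,r_n,$$

*where the infimum is over all estimators which are $\varepsilon$-uniform on $\mathcal F(s,L)$.*

This theorem follows from Theorem 2, with $f_0=1$ and $\rho$ small, and from Theorem 3.

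Without (A.2), the minimax rate is $n^{-s/(2s+1)}$ (see, for instance, Birgé [3]). For densities with a bounded derivative, which is the smoothness considered in [17], uniformity therefore changes the rate from $n^{-1/3}$ to $n^{-1/4}$. For $s=2$, it changes $n^{-2/5}$ to $n^{-3/8}$.

Here is an informal explanation of the two exponents. Features of $f$ of width $1/k$ have height $k^{-s}$. To remove from the residuals all the features wider than $1/k$, an estimator must replace about $k$ coordinates of the sample by fresh noise. This costs $(k/n)^{1/2}$. The remaining features are invisible if $nk^{-2s}$ is small, which gives the first exponent.

However, the fresh noise also displaces the residuals by about $n^{-1/2}$. When $k\gg n^{1/2}$, this destroys the phase of the remaining features, except over distances of order $n/k^2$. Their local power can still be seen, unless $n^3k^{-4s-2}$ is small. This gives the second exponent. A similar loss of phase is familiar in multireference alignment (Perry et al. [16]).

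## 3. The Lower Bounds

The loss is paid at every interior point of the class, however smooth that point may be.

**Theorem 2.** *Let $s>0$, $f_0\in\mathcal D_s$, $\rho>0$ and $0\le\varepsilon<1$.*

(i) *If $s\ge1/2$, there is $c>0$ such that, for all large $n$, every estimator which is $\varepsilon$-uniform on $\mathcal B_s(f_0,\rho)$ satisfies*

$$E_{f_0}\|\hat f-f_0\|_1\ge c\,r_n.$$

(ii) *If $s<1/2$ and $\beta>s/(2s+3)$, the same statement holds with $n^{-\beta}$ in place of $r_n$.*

In all cases the bound exceeds $n^{-s/(2s+1)}$ by a power of $n$, provided $\beta$ is taken below $s/(2s+1)$. Since $\varepsilon$ may be arbitrarily close to one, the residuals of a rate optimal estimator are, for a generic density, asymptotically singular to a uniform sample along a subsequence.

**Corollary 1.** *Let $s>0$. Suppose that a sequence of estimators satisfies* (A.1) *and $E_f\|\hat f-f\|_1=O(n^{-s/(2s+1)})$ for each $f\in\mathcal D_s$. Then $\limsup_n\tau_n(f)=1$ for all $f$ in a dense $G_\delta$ subset of $\mathcal D_s$.*

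The tests used in the proof are local periodograms of the spacings of the residuals. Which test rejects depends on $f$. We make no claim about a single test fixed in advance.

## 4. The Method

### 4.1. Resampling a block of spacings

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, and let $M>d$. Given $D\in(0,\infty)^M$, draw $p\in\mathcal P_d$ from the Lebesgue density proportional to

$$\exp\sum_{l=1}^M\big\{p(l/M)-D_le^{p(l/M)}\big\},\tag{1}$$

which is integrable and log-concave. Return the vector $(D_le^{p(l/M)})_{l\le M}$. This defines a Markov kernel $\mathsf K$.

**Proposition 1.** (i) *The law of the output of $\mathsf K$ is unchanged if $D_l$ is replaced by $D_le^{P(l/M)}$ with $P\in\mathcal P_d$.*

(ii) *If the $D_l$ are i.i.d. standard exponential, so are the outputs.*

Part (i) follows from the translation invariance of Lebesgue measure. For (ii), the vector $(\log D_l)$ has density $\exp\sum(z_l-e^{z_l})$. The kernel redraws this vector from its conditional law given its class modulo the subspace $\{(p(l/M))_l:p\in\mathcal P_d\}$, and so preserves its law. This is the fiducial argument for a group model (Fraser [9]), used in the manner of Durbin [7].

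### 4.2. The estimator

Put $N=n+1$, $X_{(0)}=0$ and $X_{(N)}=1$. For an integer $k$, set $i_j=\lfloor jN/k\rfloor$ and $m_j=i_j-i_{j-1}$. The $j$th block consists of the $m_j$ spacings between $X_{(i_{j-1})}$ and $X_{(i_j)}$. The estimator is built as follows:

- independently for each block, draw $p_j$ from (1), with the spacings of the block as $D$;
- on the $l$th gap of block $j$, give the estimator the value $\exp p_j(l/m_j)$;
- divide the resulting function by its integral over $[0,1]$.

The spacings of the residuals are then the outputs of $\mathsf K$ divided by their sum. Note that $\log\hat f$ is piecewise polynomial in the *rank*. This is what makes Proposition 1 applicable.

**Theorem 3.** *Let $s>1/2$, $L>1$ and $\Gamma\ge1$. Take $d=\lceil s\rceil$ and $k=\lceil\Gamma n^\kappa\rceil$. There is a constant $C$, depending only on $s$ and $L$, such that for all large $n$*

$$\sup_{f\in\mathcal F(s,L)}\tau_n(f)\le C\,\Gamma^{-s},\qquad\sup_{f\in\mathcal F(s,L)}E_f\|\hat f-f\|_1\le C\,\Gamma^{1/2}r_n.$$

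If $\Gamma$ tends to infinity slowly enough, the distance tends to zero, at an arbitrarily slowly growing cost in the rate. The exact rate for $s\le1/2$ remains open.

## 5. The Cost for the Distribution Function

One of the measures of accuracy in [17] is

$$ASE=\frac1n\sum_{i=1}^n\big(\hat F(X_i)-F(X_i)\big)^2.$$

For the empirical distribution function, $n\,ASE$ converges in law to $\int_0^1\mathbb B^2$, where $\mathbb B$ is a Brownian bridge. Asymptotic uniformity doubles this limit, whatever the estimator.

**Theorem 4.** *Let $s>0$, $f_0\in\mathcal D_s$ and $\rho>0$. Suppose that the estimators are $\varepsilon_n$-uniform on $\mathcal B_s(f_0,\rho)$, with $\varepsilon_n\to0$. Then, under $f_0$,*

$$\sqrt n\,(\hat F-F_0)\circ F_0^{-1}\xrightarrow{\mathcal L}\sqrt2\,\mathbb B$$

*in the uniform norm, and hence $n\,ASE\xrightarrow{\mathcal L}2\int_0^1\mathbb B^2$.*

A factor two also appears in the Bayesian perception-distortion trade-off of Blau and Michaeli [4]. The last theorem shows that $\varepsilon=0$ must be excluded from Theorem 1.

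**Theorem 5.** *If an estimator is $0$-uniform on some ball $\mathcal B_s(f_0,\rho)$ with $f_0\in\mathcal D_s$ and $\rho>0$, then for every density $f$ on $[0,1]$*

$$E_f\,ASE=\frac1{3(n+1)},\qquad E_f\|\hat f-f\|_1\ge\frac{2n}{2n+1}.$$

## A. Proofs

The letters $c$ and $C$ denote positive constants independent of $n$. Except in A.5, $n$ is assumed large. For $x\in[0,1]^n$ we put $x_{(0)}=0$ and $x_{(N)}=1$.

Let $U$ be an i.i.d. uniform sample of size $n$. Its spacings can be written $\Delta_i=\mathcal E_i/S$, where $\mathcal E_1,\dots,\mathcal E_N$ are i.i.d. standard exponential and their sum $S$ is independent of $\Delta$. Hence

$$N\Delta_i-1=E(\mathcal E_i-1\mid\Delta).\tag{2}$$

By Jensen's inequality, the bounds of Rosenthal, Doob and Chernoff for weighted sums of the $\mathcal E_i-1$ also hold for the $N\Delta_i-1$.

### A.1. Proof of Theorem 2

For a density $g$, the density $f=(g\circ F_0)f_0$ satisfies $\|f-f_0\|_{C^s}\le C\|g-1\|_{C^s}$. Replacing $X_i$ by $F_0(X_i)$ and $\hat F$ by $\hat F\circ F_0^{-1}$ changes neither the residuals nor the $L^1$ error. We may therefore assume that $f_0=1$.

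We use positive integers $m,q,b$ and numbers $a>0$, $u_0\ge0$, and we set

$$K=N/m,\qquad\ell=bq/K,\qquad v=a^2mq,\qquad A=v\sqrt b.$$

They will be chosen so that $q\to\infty$, $a\to0$ and $u_0+\ell\le1$. Let $\Omega=(2\pi/q)\mathbb Z\cap[1,2]$. Let $\omega_1,\dots,\omega_b$ be uniform on $\Omega$ and $\sigma_1,\dots,\sigma_b$ uniform on $\{-1,1\}$, all independent and independent of $U$. We write $\boldsymbol\omega=(\omega_j)$, and "av" denotes an arithmetic mean.

**The alternatives.** Fix a smooth function $\chi\not\equiv0$ supported in $[1/4,3/4]$, with $0\le\chi\le1$. Set

$$G_j(t)=\chi(t/q-j+1)\cos(\omega_jt),\qquad Q(u)=u+\frac aK\sum_{j=1}^b\sigma_jG_j\big(K(u-u_0)\big).$$

The variables $X_i=Q(U_i)$ have density $f=(Q^{-1})'$. Each derivative of $G_j$ is bounded, and the $G_j$ have disjoint supports. Therefore

$$\|f-1\|_{C^s}\le CaK^s,\qquad f(x)=1-a\sum_j\sigma_jG_j'\big(K(x-u_0)\big)+O(a^2).\tag{3}$$

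We write $\mathbb P$ for this model, and $\mathbb P_0$ for the model in which $X=U$. Let $i_0$ be the number of observations not exceeding $u_0$. It is the same for $X$ and $U$.

**The tests.** For $x\in[0,1]^n$ and a starting rank $i\le N-bqm$, set

$$y_l^i(x)=\sqrt m\,\big\{K(x_{(i+lm)}-x_{(i+(l-1)m)})-1\big\},\qquad1\le l\le bq,$$

$$Z_j^i(\omega,x)=\frac1{\sqrt q}\sum_{l=(j-1)q+1}^{jq}y_l^i(x)e^{\mathrm i\omega l},\qquad1\le j\le b,\quad\omega\in\Omega,$$

$$T^i(x)=\frac1{\sqrt b}\sum_{j=1}^b\Big\{|Z_j^i(\omega_j,x)|^2-\operatorname{av}_{\omega}|Z_j^i(\omega,x)|^2\Big\}.$$

The superscript is omitted when $i=i_0$. By (2), for fixed $i$, all moments of $y_l^i(U)$ and $Z_j^i(\omega,U)$ are bounded by absolute constants.

Since $R_{(i)}=\hat F(X_{(i)})$, we have

$$\operatorname{av}_l|y_l(X)-y_l(R)|\le\frac{\sqrt m}{\ell}\int_{X_{(i_0)}}^{X_{(i_0+bqm)}}|\hat f-1|.\tag{4}$$

Since $\#\Omega\ge cq$, Parseval's identity gives

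$$\operatorname{av}_{j,\omega}|Z_j(\omega,X)-Z_j(\omega,R)|^2\le C\operatorname{av}_l|y_l(X)-y_l(R)|^2.\tag{5}$$

Under $\mathbb P_0$, given $(X,\hat f)$, the difference $T(X)-T(R)$ is a sum of $b$ independent centred variables. Its variance is at most

$$\mathcal V=\operatorname{av}_{j,\omega}\big(|Z_j(\omega,X)|^2-|Z_j(\omega,R)|^2\big)^2.$$

Finally, put

$$t_l=K(U_{(i_0+lm)}-u_0),\qquad h_j=t_{(j-1)q}-(j-1)q,\qquad o_j=\max_{(j-1)q\le l\le jq}|t_l-l-h_j|.$$

Note that $t_l-t_{l-1}-1=y_l(U)/\sqrt m$. We need two lemmas, which are proved below.

**Lemma 1.** *Every event $\mathcal A$ determined by $(\boldsymbol\omega,X,\hat f)$ satisfies $\mathbb P(\mathcal A)^2\le e^{CA^2}\mathbb P_0(\mathcal A)$. If $v\le1$ and $A^2/q\to0$, the total variation distance between the laws of $X$ under $\mathbb P$ and $\mathbb P_0$ tends to zero.*

**Lemma 2.** *There are $c_0,c_1>0$, depending only on $\chi$, with the following property. Let $B$ be the event that $\max_{0\le l\le bq}|t_l-l|\le q/8$ and that $o_j\le c_0$ for at least half of the indices $j$. Under $\mathbb P$, on $B$,*

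$$T(X)\ge T(U)+c_1A+\sum_j\sigma_j\zeta_j,$$

*where the $\zeta_j$ are functions of $(\boldsymbol\omega,U)$ such that*

$$|\zeta_j|\le4\sqrt{v/b}\,\big\{|Z_j(\omega_j,U)|+\operatorname{av}_\omega|Z_j(\omega,U)|\big\}.$$

**(i) Case $s\ge1/2$.** Take $u_0=0$, so that $i_0=0$. We fix a small $\gamma$ and a large $A$, depending on $\varepsilon$, and then a large $\Gamma$. Set

$$m=\lceil\Gamma r_n^{-2}\rceil,\qquad q=\lfloor\min(K,\gamma m)\rfloor,\qquad b=\lfloor K/q\rfloor,$$

and define $a$ by $A=a^2mq\sqrt b$. Then $1/2\le\ell\le1$ and $q/m\le\gamma$. Since $m\ge\Gamma n^{1/4}$, for large $\Gamma$ we have

$$\frac b{qm}\le\frac4N+\frac{4N}{\gamma^2m^4}\le\gamma.$$

Also $a^2\le2A\sqrt b/N$ and $b\le2+2K^2/(\gamma N)$, so that

$$a^2K^{2s}\le C_{A,\gamma}\big(K^{2s}N^{-1}+K^{2s+1}N^{-3/2}\big).$$

Because $K\le2n^\kappa/\Gamma$, this is small for large $\Gamma$. By (3), all the alternatives then belong to $\mathcal B_s(1,\rho)$.

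By (2) and Doob's inequality, $E\max_l|t_l-l|^2\le4bq/m$ and $Eo_j^2\le4q/m$. Thus $\mathbb P(B^c)\le C\gamma$. Conditioning on $U$ gives $ET(U)^2\le C$, and conditioning on $(\boldsymbol\omega,U)$ gives $E(\sum\sigma_j\zeta_j)^2\le Cv\le CA$. Lemma 2 now yields

$$\mathbb P\big(T(X)\le c_1A/2\big)\le C(\gamma+1/A),$$

with $C$ depending only on $\chi$. Set

$$W(x)=\operatorname{av}_l|y_l(x)|^3+\operatorname{av}_{j,\omega}|Z_j(\omega,x)|^6,$$

so that $EW(U)\le C$. By (A.2), the law of $(\boldsymbol\omega,R)$ under $\mathbb P$ is within $\varepsilon$ of that of $(\boldsymbol\omega,U)$. Hence

$$\mathbb P\big(T(R)>c_1A/4\ \text{ or }\ W(R)>A\big)\le\varepsilon+C/A.$$

We choose $\gamma$ and $A$ so that the event

$$\mathcal A=\{T(X)-T(R)\ge1,\ W(R)\le A\}$$

has $\mathbb P(\mathcal A)\ge(1-\varepsilon)/2$. By Lemma 1, $\mathbb P_0(\mathcal A)\ge2p$ for a constant $p>0$. Choose a constant $A'\ge A$ with $\mathbb P_0(W(X)>A')\le p$.

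Put $e=\sqrt m\,\|\hat f-1\|_1$ and suppose that $W(X),W(R)\le A'$. By (4) and the Cauchy–Schwarz inequality, $\operatorname{av}_l|y_l(X)-y_l(R)|^2\le Ce^{1/2}$. By (5) and the same inequality,

$$\mathcal V\le\operatorname{av}_{j,\omega}\Big\{|Z_j(\omega,X)-Z_j(\omega,R)|\,\big(|Z_j(\omega,X)|+|Z_j(\omega,R)|\big)^3\Big\}\le Ce^{1/4}.$$

Chebyshev's inequality, applied given $(X,\hat f)$, shows that $p\le CE_0e^{1/4}$. Therefore $E_0e\ge c$, which proves (i).

**(ii) Case $s<1/2$.** Choose $\beta'$ with $s/(2s+3)<\beta'<\min(\beta,1/8)$. For a small $\eta>0$, set

$$\Lambda=n^\eta,\qquad m=\lceil n^{2\beta'}\rceil,\qquad q=\lfloor m/\Lambda^3\rfloor,\qquad b=q^2,\qquad A=\Lambda^4.$$

Then $\ell\le m^4/N\to0$, $v=A/q$ and $a^2\le C\Lambda^{10}m^{-3}$. We take $\eta$ so small that $aK^s\to0$, $q\ge\Lambda^9$ and $\beta'+4\eta<\beta$. The alternatives then lie in $\mathcal B_s(1,\rho)$, and both parts of Lemma 1 apply.

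By Fubini's theorem, there is $u_0\in[\ell,1/4]$ such that

$$e=\frac{\sqrt m}\ell\int_{u_0-\ell}^{u_0+2\ell}|\hat f-1|\quad\text{satisfies}\quad E_0e\le C\sqrt m\,E_0\|\hat f-1\|_1.\tag{6}$$

Call $x$ *regular* if, for all $i\le n/2$, all $j$, all $\omega$ and all $0\le l<l'\le bq$,

$$|Z_j^i(\omega,x)|\le\Lambda,\qquad|y_{l+1}^i(x)+\dots+y_{l'}^i(x)|\le\Lambda\sqrt{l'-l}.$$

There are polynomially many conditions, so by (2) and Rosenthal's inequality $U$ is regular with probability tending to one. By Lemma 1, so is $X$. Also $i_0\le n/2$ with probability tending to one. For a fixed regular $x$, Hoeffding's inequality shows that $\max_{i\le n/2}|T^i(x)|\le\Lambda^3$, except with probability at most $2ne^{-2\Lambda^2}$.

Suppose that $U$ is regular and $i_0\le n/2$. Then $t_0\le0<t_1\le t_0+2$, and hence

$$|t_l-l|\le2+q\Lambda^{-1/2},\qquad o_j\le\Lambda^{-1/2},\qquad\sum_j\zeta_j^2\le64\Lambda^2.\tag{7}$$

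In particular $B$ occurs. Apply Lemma 2 to $T(X)$, and (A.2) to the event that $R$ is regular and $\max_i|T^i(R)|\le\Lambda^3$. We find that

$$\mathcal A=\{X\text{ and }R\text{ are regular},\ i_0\le n/2,\ T(X)-T(R)\ge c_1A/2\}$$

has $\mathbb P(\mathcal A)\ge1-\varepsilon-o(1)$.

Now suppose that $X$ and $R$ are regular, $i_0\le n/2$ and $e\le\Lambda^{-4}$. The first bound in (7), applied to $X$, shows that the right side of (4) is at most $e$. Thus $\operatorname{av}_l|y_l(X)-y_l(R)|^2\le2\Lambda^{-3}$, and (5) gives $\mathcal V\le C/\Lambda$. The summands of $T(X)-T(R)$ are bounded by $2\Lambda^2/q$. By Bernstein's inequality,

$$\mathbb P_0(\mathcal A,\ e\le\Lambda^{-4})\le\exp(-c\Lambda A^2).$$

By the first part of Lemma 1, the same event has $\mathbb P$-probability tending to zero. Hence $\mathbb P(e>\Lambda^{-4})\ge1-\varepsilon-o(1)$. By the second part, this also holds under $\mathbb P_0$. Then (6) gives $E_0\|\hat f-1\|_1\ge c\,n^{-\beta'-4\eta}$, which proves (ii).

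#### A.1.1. Proof of Lemma 1

We use the second moment method for mixtures (see Ingster and Suslina [12]). On $J_j=u_0+[(j-1)q/K,\,jq/K]$ the density $f$ depends only on $(\omega_j,\sigma_j)$, and $f=1$ outside these intervals.

Let $\tilde f$ be built with the same frequencies and independent signs. The second moment under $\mathbb P_0$ of the likelihood ratio of $(\boldsymbol\omega,X)$ is

$$E\Big(1+\int(f-1)(\tilde f-1)\Big)^n\le E\exp\sum_j\xi_j,\qquad\xi_j=n\int_{J_j}(f-1)(\tilde f-1).$$

The $\xi_j$ are independent. By (3), $|\xi_j|\le Cv$ and $E\xi_j\le Ca^2v\le Cv^2/q$. Hoeffding's lemma bounds the second moment by $e^{Cbv^2}=e^{CA^2}$. The first claim follows by the Cauchy–Schwarz inequality.

For the law of $X$ alone, the same formula and bounds hold with $\tilde f$ having independent frequencies $\tilde\omega_j$ as well. By (3) and an integration by parts,

$$|\xi_j|\le\frac vq\Big|\int G_j''(t)\,\chi(t/q-j+1)\cos(\tilde\omega_jt)\,dt\Big|+Cav.$$

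By Bessel's inequality on an interval of length $q$, the mean square of this integral over $\tilde\omega_j$ is at most $Cq$. If $v\le1$, then $a^2\le1/q$, so $E\xi_j^2\le Cv^2/q$ and $Ee^{\xi_j}\le1+Cv^2/q$. The chi-square divergence is at most $e^{CA^2/q}-1$, which tends to zero.

#### A.1.2. Proof of Lemma 2

We have

$$y_l(X)=y_l(U)+a\sqrt m\sum_j\sigma_j\{G_j(t_l)-G_j(t_{l-1})\}.$$

On $B$, for $(j-1)q\le l\le jq$, only $G_j$ can be nonzero at $t_l$, and it vanishes at the two extreme values of $l$. Hence $Z_j(\omega,X)=Z_j(\omega,U)+\sigma_j\sqrt v\,S_j(\omega)$, where, summing over $(j-1)q<l\le jq$,

$$S_j(\omega)=\frac1q\sum_le^{\mathrm i\omega l}\{G_j(t_l)-G_j(t_{l-1})\}=\frac{1-e^{\mathrm i\omega}}q\sum_le^{\mathrm i\omega l}G_j(t_l).$$

Parseval's identity gives $\sum_{\omega\in\Omega}|S_j(\omega)|^2\le4$.

Replace $t_l$ by $l+h_j$ and write the cosine as a sum of two exponentials. Since $2\omega_j\in[2,4]$ stays away from $2\pi\mathbb Z$, summation by parts gives

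$$\frac1q\sum_le^{\mathrm i\omega_jl}G_j(t_l)=\frac12e^{-\mathrm i\omega_jh_j}\int\chi+O(o_j+1/q).$$

For suitable $c_0$ and $c_1$, we thus have $|S_j(\omega_j)|^2\ge4c_1$ whenever $o_j\le c_0$.

Now expand the squares in $T(X)$. The terms quadratic in $S_j$ contribute at least $A(2c_1-4/\#\Omega)\ge c_1A$. The cross terms have the form $\sigma_j\zeta_j$, because $S_j$ does not depend on the signs. The bound on $\zeta_j$ follows from $|S_j|\le2$.

### A.2. Proof of Corollary 1

The set $\mathcal D_s$ is open in a closed affine subspace of $C^s$, so it is a Baire space. The function $\tau_n$ is continuous, because $|\tau_n(f)-\tau_n(g)|\le n\|f-g\|_1$. The sets

$$\{f:\tau_n(f)\le1-1/p\ \text{ for all }n\ge p\},\qquad p=1,2,\dots,$$

are therefore closed. By Theorem 2, none of them contains a ball. Their union is $\{f:\limsup\tau_n(f)<1\}$, and Baire's theorem completes the proof.

### A.3. Proof of Theorem 3

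In this subsection the constants depend only on $s$ and $L$. Set

$$m=N/k,\qquad\alpha=\min(s,1),\qquad a=k^{-s},\qquad\theta=k^{-\alpha}.$$

Then $a\le\theta$, and

$$ma^2\to0,\qquad k\theta^2\to0,\qquad km^{2-\alpha}a^2\theta^{2\alpha}\to0.\tag{8}$$

The first limit holds because $\kappa>1/(2s+1)$, and the second because $s>1/2$. The third quantity is $O(k^{-2})$ if $s\ge1$, and $O(n^{(1-2s)(1+5s)/(4s+2)})$ if $s<1$.

Let $w=\log f\circ F^{-1}$, so that $\|w\|_{C^s}\le C$ and $(F^{-1})'=e^{-w}$. Put

$$V_j=F(X_{(i_j)}),\qquad\ell_j=V_j-V_{j-1},\qquad w_j(y)=w(V_{j-1}+\ell_jy),\quad0\le y\le1.$$

By (2), $\max_j\ell_j\le2/k$ except with probability at most $ke^{-cm}$.

Let $\pi_j$ be the projection of $w_j$ on $\mathcal P_d$ in $L^2[0,1]$. Set $g_j=w_j-\pi_j$ if $\ell_j\le2/k$, and $g_j=0$ otherwise. Let $P_j$ be $\pi_j$ plus the constant for which $\int e^{-P_j}=1$. When $\ell_j\le2/k$, Taylor's formula gives

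$$\|P_j\|_\infty\le C\theta,\qquad\|g_j\|_{C^\alpha}\le Ca,\qquad\int g_j=0.\tag{9}$$

Given $V=(V_j)$, the blocks are independent. Let $\nu_j$ be the conditional law of the spacings of block $j$ divided by their sum. It is the law of the spacings of $m_j-1$ i.i.d. points with quantile function $y\mapsto\int_0^ye^{-w_j}/\int_0^1e^{-w_j}$.

Let $\mu_j$ be the law of the spacings of $m_j-1$ i.i.d. points with density $1+g_j$, and let $\mu_j^0$ be the same law for the uniform density. We write $H$ for the Hellinger distance, so that $H^2=\int(\sqrt p-\sqrt q)^2$. The theorem rests on the following lemmas.

**Lemma 3.** *If $\ell_j\le2/k$, then $H(\nu_j\mathsf K,\mu_j\mathsf K)\le C(\theta+m^{1-\alpha/2}a\theta^\alpha)$.*

**Lemma 4.** *The chi-square divergence of the mixture $E\bigotimes_j\mu_j$ from $\bigotimes_j\mu_j^0$ is at most $C\Gamma^{-2s}$.*

**Lemma 5.** *We have $E_f\|\hat f-f\|_1\le Cm^{-1/2}$.*

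The joint law of the outputs is $E\bigotimes_j(\nu_j\mathsf K)$. By Lemma 3, (8) and the subadditivity of $H^2$, it is within $o(1)$ of $E\bigotimes_j(\mu_j\mathsf K)$ in total variation. By Lemma 4, the latter is within $C\Gamma^{-s}$ of $\bigotimes_j(\mu_j^0\mathsf K)$. By Proposition 1, this last law is that of $N$ i.i.d. exponential variables.

The ordered residuals are therefore within $C\Gamma^{-s}+o(1)$ of uniform order statistics. The vector of ranks is uniform and independent of them, so the same bound holds for $\tau_n(f)$. Lemma 5 gives the bound on the risk.

#### A.3.1. Proof of Lemma 3

We drop the index $j$ and write $M=m_j$. Let $G$ be the inverse of $y\mapsto\int_0^ye^{-P}$. Let $\nu_*$ be the law of the spacings of $M-1$ i.i.d. points with the density

$$f_*=e^{P\circ G}(1+g\circ G).$$

The distribution function $G_1$ underlying $\nu$ satisfies $\|G_1-G\|_\infty\le Ca$ and $\log G_1'=(P+g)\circ G_1+\text{const}$. By (9), $\log(G_1'/f_*)$ is a constant plus $O(a\theta^\alpha)$. The constant is of the same order, since both functions are densities. Thus $H(\nu,\nu_*)\le C\sqrt M\,a\theta^\alpha$.

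Put $\lambda_l=e^{P(l/M)}$, and define a bijection of the simplex by $(\mathsf Tx)_l=\lambda_lx_l/\sum_i\lambda_ix_i$. Its Jacobian is $\prod_l\lambda_l/(\sum_l\lambda_lx_l)^M$. Let $\tilde\mu$ be the image of $\mu$ under $\mathsf T^{-1}$. By Proposition 1, $\tilde\mu\mathsf K=\mu\mathsf K$, so it remains to bound $H(\nu_*,\tilde\mu)$.

Let $u_l=G(x_1+\dots+x_l)$, and let $z_l$ be the $l$th partial sum of $\mathsf Tx$. Then

$$\log\frac{d\nu_*}{d\tilde\mu}=\text{const}+\sum_{l<M}P(u_l)+M\log\sum_l\lambda_lx_l+\sum_{l<M}\log\frac{1+g(u_l)}{1+g(z_l)}.\tag{10}$$

Set $\delta=1/M+\max_l|u_l-l/M|$. We have

$$\lambda_lx_l=\int_{u_{l-1}}^{u_l}e^{P(l/M)-P(u)}\,du,$$

and the exponent is $O(\theta\delta)$. Consequently $|z_l-u_l|\le C\theta\delta$, and the last sum in (10) is $O(Ma\theta^\alpha\delta^\alpha)$. Moreover,

$$\log\sum_l\lambda_lx_l=\sum_lP(l/M)(u_l-u_{l-1})-\int P+O(\theta^2\delta^2).$$

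Summation by parts gives

$$M\log\sum_l\lambda_lx_l=\text{const}-\sum_{l<M}P'(l/M)(u_l-l/M)+O(M\theta\delta^2).$$

The linear term cancels the linear term of the Taylor expansion of $\sum P(u_l)$. Hence (10) equals a constant plus a function $\Theta$ with

$$|\Theta|\le C(M\theta\delta^2+Ma\theta^\alpha\delta^\alpha).$$

Under $\nu_*$, the $u_l$ are order statistics from the density $1+g$. They can be coupled within $Ca$ of uniform order statistics, so $E\delta^4\le C(M^{-2}+a^4)\le CM^{-2}$. Under $\tilde\mu$, the same is true of the $z_l$. Since $|z_l-u_l|\le\delta/2$, we again have $E\delta^4\le CM^{-2}$.

Finally, if $p$ and $q$ are the densities of $\nu_*$ and $\tilde\mu$, then

$$4H^2\le\int(p-q)\log\frac pq=\int(p-q)\Theta\le H\Big(2\int(p+q)\Theta^2\Big)^{1/2}.$$

This gives $H(\nu_*,\tilde\mu)\le C(\theta+M^{1-\alpha/2}a\theta^\alpha)$, as required.

#### A.3.2. Proof of Lemma 4

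Let $\tilde g_j$ be built from an independent copy $\tilde V$ of $V$. One plus the divergence equals

$$E\prod_j\Big(1+\int g_j\tilde g_j\Big)^{m_j-1}\le Ee^\Phi,\qquad\Phi=\sum_j\phi_j,\quad\phi_j=(m_j-1)\int g_j\tilde g_j.$$

We have $|\phi_j|\le Cma^2$. If $s\ge1$, then $|\Phi|\le CNa^2\le C\Gamma^{-2s}$, and the lemma follows.

Suppose that $s<1$, so that $d=1$ and $k\ge m$. Let $\Phi_1$ and $\Phi_2$ be the sums over $j\le k/2$ and $j>k/2$. By convexity,

$$e^\Phi-1\le\tfrac12(e^{2|\Phi_1|}-1)+\tfrac12(e^{2|\Phi_2|}-1).$$

We treat $\Phi_1$. The term $\Phi_2$ is handled in the same way after the reflection $u\mapsto1-u$.

Let $\gamma_p$ be the gamma density with shape $p$. With respect to independent gamma variables with shapes $m_j$, the vector $(N\ell_j)_{j\le k/2}$ has density

$$\gamma_{N'}\Big(N-\sum_{j\le k/2}N\ell_j\Big)\Big/\gamma_N(N),\qquad N'=N-i_{\lfloor k/2\rfloor}\ge N/3.$$

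By Stirling's formula this is bounded. Since $e^{2|\Phi_1|}-1\ge0$, we may therefore assume, at the cost of a constant factor, that $NV$ and $N\tilde V$ have independent gamma increments. We extend $w$ to $\mathbb R$ by constants, which preserves its Hölder constant.

Let $\mathcal H_i$ be generated by the two walks up to time $i$, and let $j=i+1+t$ with $t\ge1$. Given $\mathcal H_i$ and $\ell_j$, the mean of $w_j(y)$ is $\bar w(\ell_jy)$, where

$$\bar w(x)=\int w(V_i+x+\xi/N)\,\gamma_p(\xi)\,d\xi,\qquad p=m_{i+1}+\dots+m_{j-1}\ge tm/2.$$

Since $\int\gamma_p''=0$,

$$\bar w''(x)=N^2\int\{w(V_i+x+\xi/N)-w(V_i+x+p/N)\}\,\gamma_p''(\xi)\,d\xi.$$

A direct computation gives

$$\int\frac{(\gamma_p'')^2}{\gamma_p}=\frac{2(p+2)}{(p-2)(p-3)(p-4)}\le\frac C{p^2}.$$

By the Hölder condition and the Cauchy–Schwarz inequality, $|\bar w''|\le CN^{2-s}p^{s/2-1}$. The projection removes affine functions, so

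$$\|E(g_j\mid\mathcal H_i)\|_2\le Ck^{-2}N^{2-s}(tm)^{s/2-1}=Ca\,(m/t)^{1-s/2}.$$

The same bound holds for $\tilde g_j$, and the two walks are independent. Therefore

$$|E(\phi_j\mid\mathcal H_i)|\le Cma^2\min\{1,(m/t)^{2-s}\}.$$

Since $2-s>1$, we obtain $\sum_{j>i}|E(\phi_j\mid\mathcal H_i)|\le Cm^2a^2$.

Observe the martingale $E(\Phi_1\mid\mathcal H_i)$ at the multiples of $\lceil m\rceil$. Its initial value and its increments are bounded by $Cm^2a^2$, and it reaches $\Phi_1$ in at most $Ck/m$ steps. Set

$$\eta^2=\frac km\,(m^2a^2)^2=N^3k^{-4s-2}\le8\,\Gamma^{-4s-2}.$$

Azuma's inequality gives $P(|\Phi_1|>\eta x)\le Ce^{-cx^2}$ for all $x>0$. Hence $E(e^{2|\Phi_1|}-1)\le C\eta\le C\Gamma^{-2s}$.

#### A.3.3. Proof of Lemma 5

Write the spacings of the $F(X_i)$ as $\mathcal E_{jl}/S$, where $(j,l)$ denotes gap $l$ of block $j$. Let $\mathcal G$ be the event that, for all $j$,

$$\ell_j\le2/k,\qquad z_j:=\max_{0\le r\le2d}\frac1{\sqrt m}\Big|\sum_l(\mathcal E_{jl}-1)(l/m_j)^r\Big|\le m^{1/4}.$$

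Rosenthal's inequality gives $Ez_j\le C$ and $P(\mathcal G^c)=O(1/n)$. The loss is at most $2$, so we may work on $\mathcal G$.

Let $\delta_j$ be $1/m_j$ plus the largest deviation of $(F(X_{(i_{j-1}+l)})-V_{j-1})/\ell_j$ from $l/m_j$. By (9), on gap $(j,l)$,

$$|\log f-\pi_j(l/m_j)|\le e_j:=C(a+\theta\delta_j).$$

Here $e_j\le C\theta$ and $Ee_j\le Cm^{-1/2}$. The length of the gap is thus $S^{-1}\mathcal E'_{jl}e^{-\pi_j(l/m_j)}$, with $|\log(\mathcal E_{jl}'/\mathcal E_{jl})|\le e_j$.

Given the exponential variables, $q_j=p_j-\pi_j-\log S$ has a density proportional to $\exp\{\Lambda(q)-\Psi(q)\}$, where

$$\Lambda(q)=\sum_l(1-\mathcal E'_{jl})\,q(l/m_j),\qquad\Psi(q)=\sum_l\mathcal E'_{jl}\big\{e^{q(l/m_j)}-1-q(l/m_j)\big\}.$$

Write $\|q\|$ for the supremum norm on $[0,1]$. We have $|\Lambda(q)|\le Cm\eta_j\|q\|$, where $\eta_j=z_j/\sqrt m+e_j$ tends to zero uniformly on $\mathcal G$. Also $cm\|q\|^2\le\Psi(q)\le Cm\|q\|^2$ for $\|q\|\le1$. By convexity, $\Psi(q)\ge cm\|q\|$ for $\|q\|\ge1$.

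Since $\Lambda$ is linear, Jensen's inequality on the ball $\|q\|\le m^{-1/2}$ shows that the normalizing constant is at least $cm^{-(d+1)/2}$. For $\|q\|\ge C\eta_j$, with $C$ large, we have $\Lambda(q)\le\Psi(q)/2$. It follows that

$$E(\|q_j\|\mid\mathcal E)\le C(\eta_j+m^{-1/2}),\qquad P(\|q_j\|>1\mid\mathcal E)\le Ce^{-cm}.$$

Let $\check f=e^{p_j(l/m_j)}/S$ on gap $(j,l)$. There, $|\log(\check f/f)|\le\|q_j\|+e_j$. Since $\hat f=\check f/\int\check f$, when all $\|q_j\|\le1$ we get

$$\|\hat f-f\|_1\le2\|\check f-f\|_1\le\frac Ck\sum_j(\|q_j\|+e_j).$$

Taking expectations proves the lemma.

### A.4. Proof of Theorem 4

As in A.1, we may assume that $f_0=1$. Let $F_n$ and $G_n$ be the empirical distribution functions of $X$ and $R$. Put $\alpha_n(x)=\sqrt n(F_n(x)-x)$ and $\beta_n(x)=\sqrt n(G_n(x)-x)$. Each of these processes converges to a Brownian bridge. Let $(\alpha,\beta)$ be a joint limit along a subsequence.

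Let $g$ be a polynomial with $\int g=0$. The density $f_n=1+g/\sqrt n$ eventually belongs to the ball, so $\beta_n$ also converges to a Brownian bridge under $f_n$. The likelihood ratio of $f_n$ is bounded in $L^2$, and its logarithm is $-\int g'\alpha_n-\frac12\int g^2+o_P(1)$. As in Le Cam's third lemma, for every bounded continuous $\varphi$,

$$E\Big[\varphi(\beta)\exp\Big(-\int g'\alpha-\frac12\int g^2\Big)\Big]=\lim E_{f_n}\varphi(\beta_n)=E\varphi(\beta).$$

Here $g'$ is an arbitrary polynomial. By the uniqueness of Laplace transforms, $\beta$ is independent of the family $(\int x^r\alpha(x)\,dx)_{r\ge0}$, and hence of $\alpha$.

With probability tending to one the residuals are distinct, and then $|G_n\circ\hat F-F_n|\le1/n$. Thus, uniformly in $x$,

$$\sqrt n(\hat F(x)-x)=\alpha_n(x)-\beta_n(\hat F(x))+O(n^{-1/2}).$$

It follows that $\hat F$ tends uniformly to the identity in probability. The left side therefore converges to $\alpha-\beta$, which has the law of $\sqrt2\,\mathbb B$. The statement on $ASE$ follows by integrating its square with respect to $F_n$.

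### A.5. Proof of Theorem 5

We follow the argument of Basu [1]. Let $\varphi$ be a bounded symmetric function, and let $\psi(X)$ be the conditional mean of $\varphi(R)-E\varphi(U)$ given the order statistics of $X$. The symmetric function $\psi$ does not depend on $f$, and $\int\psi f^{\otimes n}=0$ on the ball.

This expression is a homogeneous polynomial in $f$. It therefore vanishes on the span of $f_0$ and of the polynomials with zero integral, which is dense in $L^1$. By polarization, $\psi=0$ almost everywhere.

Under any $f$, the vectors $(R_{(i)})$ and $(F(X_{(i)}))$ are thus independent copies of the uniform order statistics. As in Lemma 4 of [17],

$$E_f\,ASE=\frac2n\sum_{i=1}^n\operatorname{Var}U_{(i)}=\frac1{3(n+1)}.$$

Let $\Delta_i$ and $\Delta_i'$ be the spacings of these two vectors. Then $\|\hat f-f\|_1\ge\sum_{i=1}^N|\Delta_i-\Delta_i'|$. Since $E\Delta_i=1/N$ and $E\min(\Delta_i,\Delta_i')=1/(2n+1)$, the mean of this sum is $2n/(2n+1)$.
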